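\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\qed}{\hfill\rule{6pt}{6pt}}
\newcommand{\head}[1]{\par\bigskip\noindent\textbf{#1}\par\nopagebreak\medskip\noindent}
\newcommand{\stmt}[1]{\par\medskip\noindent\textbf{#1} }
\newcommand{\pf}[1]{\par\medskip\noindent\textsc{#1} }
\renewcommand{\abstractname}{}

\begin{document}

\begin{center}
{\bf\large Efficiency beyond the root-$n$ rate for ARCH models\\ with unknown innovation distribution}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent{\bf Abstract.} The estimating function (EF) estimator of an ARCH($p$) model is root-$n$ consistent, with the variance of the Gaussian quasi-maximum likelihood estimator. This paper constructs a correction of it that adapts to the unknown innovation density, including jumps, cusps and poles of unknown position and order. Let $h(\delta)$ be the largest Hellinger distance produced by changing the log-scale of the innovation by at most $\delta$. The ratios of the ARCH coefficients to the intercept are estimated to within $\delta$, except with probability $\exp\{-cnh^2(\delta)\}$, whenever $nh^2(\delta)\ge C\log n$. Up to constants, neither the exponent nor this range can be improved, even if the density is known. For uniform and exponential innovations the error falls from $n^{-1/2}$ to $(\log n)/n$, and the asymptotic covariance matrix of the whole parameter drops to rank one. In the natural quadratic loss, the correction is asymptotically never worse than the EF estimator.
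\end{abstract}

\head{1. Introduction}
The ARCH model of Engle (1982) specifies a conditional variance and leaves the distribution of the innovation open. A basic question is how much accuracy is lost by not knowing that distribution.

The usual estimator is the Gaussian quasi-maximum likelihood (QML) estimator (Berkes et al.\ (2003); Francq and Zako\"{\i}an (2004)). Starting from the theory of Godambe (1985), Chandra (2008, Theorem 1) showed that a closed-form estimating function (EF) estimator has the same normal limit; see also Bose and Mukherjee (2003). It thus matches maximum likelihood for Gaussian innovations. For other innovations the variance can be lowered by using skewness (Li and Turtle (2000)) or by estimating the score (Linton (1993); Drost and Klaassen (1997)). The latter approach reaches the semiparametric bound, and estimates all parameters except one scale factor adaptively. Gonz\'alez-Rivera and Drost (1999) compare the likelihood-based variances. These are all root-$n$ results, and the efficiency theory requires finite Fisher information. This excludes the uniform and exponential laws and many gamma and beta laws.

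Singularities of a density permit faster rates when their form is specified (Ibragimov and Has'minskii (1981); Smith (1994); Chernozhukov and Hong (2004)). For an unspecified density, the closest results known to us concern the centre of symmetry of independent observations. Kao et al.\ (2024) adapt to the boundary behaviour of a compactly supported law. Compton and Valiant (2025) compare interval counts and attain the two-point testing rate, up to polylogarithmic factors, for mixtures of symmetric log-concave laws with a common centre. We know of no corresponding result for ARCH models.

The aim of this paper is to give one ARCH estimator that matches the two-point bound for regular and irregular densities alike. No symmetry is required, and the match is up to constants in the exponent. The estimator is obtained by projecting the EF estimator, or a semiparametrically efficient one, on a distribution-free confidence set. With probability tending to one it leaves the initial estimator unchanged when the Fisher information is finite. At a jump or power singularity away from the origin it improves the rate. The cost is the closed form: we make no claim of computational efficiency.

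Section 2 defines the estimator and states the upper and lower bounds. Section 3 compares its influence function with that of the EF estimator. Section 4 gives examples, and Section 5 contains the proofs.

\head{2. Estimating function formulation and efficiency}
Consider the ARCH($p$) model
\begin{equation}\label{model}
X_t=\sigma_t\varepsilon_t,\qquad \sigma_t^2=\omega_0+\alpha_0^TZ_{t-1},\qquad Z_{t-1}=(X_{t-1}^2,\ldots,X_{t-p}^2)^T,
\end{equation}
where $\omega_0>0$ and the $\varepsilon_t$ are independent and identically distributed with mean 0 and variance 1. We observe $Z_0,X_1,\ldots,X_n$, with $n\ge4$. Put $\theta_0=(\omega_0,\alpha_0^T)^T$, $Y_{t-1}=(1,Z_{t-1}^T)^T$ and, for the stationary solution, $\Gamma=E(Y_{t-1}Y_{t-1}^T/\sigma_t^4)$. The conclusion of Chandra's theorem is
\begin{equation}\label{old}
\sqrt n(\hat\theta_n^{(EF)}-\theta_0)\stackrel{d}{\to}\mathcal N(0,Var(\varepsilon_t^2)\Gamma^{-1}).
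\end{equation}

We separate the dynamics from the scale by writing
\[
\beta_0=\alpha_0/\omega_0,\qquad \xi_t=\sqrt{\omega_0}\,\varepsilon_t,\qquad s_t(b)=(1+b^TZ_{t-1})^{1/2},\qquad r_t(b)=X_t/s_t(b).
\]
Then $X_t=s_t(\beta_0)\xi_t$, so the model is described by $\beta_0$ and the law $F$ of $\xi_t$. Let $P_\beta$ be the law of the data when $\beta$ replaces $\beta_0$, with $F$ and the law of $Z_0$ held fixed.

\stmt{Assumption 1}
\begin{itemize}
\item[(i)] $\beta_0$ is interior to a known box $B=[b_-,b_+]^p$ with $b_->0$.
\item[(ii)] The $p\times p$ companion matrices $A_t$ with first row $\xi_t^2\beta_0^T$ have a negative top Lyapunov exponent.
\item[(iii)] $\varepsilon_t^2$ is non-degenerate.
\item[(iv)] $Z_0$ is independent of $(\varepsilon_t)_{t\ge1}$, and $E|Z_0|^\kappa<\infty$ for some $\kappa>0$.
\end{itemize}
Condition (ii) is the condition for strict stationarity (Bougerol and Picard (1992)). Condition (iv) holds for a fixed start and for the stationary solution (Berkes et al.\ (2003)). With $C_0=1/(2b_-)$, we have
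\begin{equation}\label{lip}
|\log s_t(b)-\log s_t(b')|\le C_0|b-b'|,\qquad b,b'\in B.
\end{equation}

Let $F_u$ be the law of $e^u\xi_t$, and define
\[
h^2(\delta)=\sup_{|u|\le\delta}\int(\sqrt{dF_u}-\sqrt{dF})^2\le2 .
\]
By scale invariance and the triangle inequality,
\begin{equation}\label{sub}
h(a\delta)\le\lceil a\rceil h(\delta),\qquad a>0.
\end{equation}

We now build a family of estimating functions for each integer level $k$ with $\max(4,\log n)\le k\le n$. Let $G_k=2^{-k}\mathbb Z\cap[-k,k]$. A \emph{knot set} consists of 0 and the points
\[
2^j(1+i/m_j),\qquad |j|\le k,\quad 0\le i\le m_j,
\]
where the $m_j$ are positive integers with sum at most $8k$. A \emph{staircase} is a function
\[
\chi(y)=\max_{4\le l\le k}2^{-l}\,1\{0<\varsigma(y-a)<x_l\},
\]
where $a\in G_k$, $\varsigma=\pm1$, and $x_4\le\cdots\le x_k$ belong to one knot set. A \emph{block} is a function $\chi=2^{-l}1_{(a,a')}$ with $a,a'\in G_k$ and $4\le l\le k$. Let $\Psi_k$ consist of the functions that equal $\chi(\log|x|)$ on one open half-line and vanish elsewhere, with $\chi$ a staircase or a block, together with their negatives. There are at most $2^{8k}$ knot sets, and at most $2^{9k+2}$ sequences $(x_l)$ in each. Hence $\log|\Psi_k|=O(k)$.

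Let $\mathcal T_k$ be the set of all $\tau=(b',b'',O,O',m,\psi)$, where $b',b''\in B\cap G_k^p$, the sets $O,O'$ are open cubes with vertices in $G_k^p$, $1\le m\le n$, and $\psi\in\Psi_k$. Again $\log|\mathcal T_k|=O(k)$. Given $\tau$, let $t_1<\cdots<t_m$ be the first $m$ times $1\le t\le n/2$ with $Z_{t-1}\in O$. Let $t_1'<\cdots<t_m'$ be the first $m$ times $n/2<t\le n$ with $Z_{t-1}\in O'$. For $b\in B$ put
\[
\lambda_i=\frac{s_{t_i}(b')}{s_{t_i}(b'')},\qquad U_i=\psi(\lambda_ir_{t_i}(b)),\qquad V_i=\psi(\lambda_ir_{t_i'}(b)),
\]
\[
S_\tau(b)=\sum_{i=1}^m(U_i-V_i)-2\sum_{i=1}^m(U_i^2+V_i^2).
\]
Set $S_\tau(b)=0$ if either half of the sample has fewer than $m$ such times. At the true parameter, $U_i$ and $V_i$ have the same conditional mean given their respective pasts, whatever $F$ is. The factor $\lambda_i$ is there for power. A wrong $b$ blurs the singularities of $F$, and the choice $b'\approx b$, $b''\approx\beta_0$ undoes the blurring in the first sample.

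Call $b\in B$ \emph{accepted at level $k$} if
\[
\max_{\tau\in\mathcal T_k}S_\tau(b)\le k+\log|\mathcal T_k|,
\]
and let $\mathcal C_k$ be the closed convex hull of the accepted points.

\stmt{Lemma 1.} {\it For every law $F$ and all $\beta,b\in B$,
\[
P_\beta(b\mbox{ is not accepted at level }k)\le\exp\{-k+3nh^2(C_0|b-\beta|)\}.
\]
In particular, $P_\beta(\beta\notin\mathcal C_k)\le e^{-k}$.}

\medskip
Let $\tilde\beta_n\in B$ be any initial estimator, such as the ratio $\hat\alpha/\hat\omega$ from the EF estimator, clipped to $B$. Let $\hat\Sigma$ be $n^{-1}I$ plus the sample covariance matrix of $Z_{t-1}/s_t^2(\tilde\beta_n)$. Take the smallest level $k$ for which $\mathcal C_k\cap\cdots\cap\mathcal C_n$ is non-empty. Our estimator $\hat\beta_n$ is the projection of $\tilde\beta_n$ on this intersection in the norm $(x^T\hat\Sigma x)^{1/2}$. If there is no such level, put $\hat\beta_n=\tilde\beta_n$. The sets involved are semialgebraic in $b$ and the data, so $\hat\beta_n$ is measurable. Finally, put
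\[
\theta_n(b)=\Bigl(\frac1n\sum_{t=1}^nr_t^2(b)\Bigr)(1,b^T)^T,\qquad \hat\theta_n=\theta_n(\hat\beta_n).
\]

\stmt{Assumption 2.} The distribution function $F$ is H\"older continuous of some positive order and has a density $f$. Finitely many points, including 0, divide the line into open intervals, on each of which one of the following holds:
\begin{itemize}
\item[(a)] $\sqrt f$ is locally absolutely continuous, and $x(\sqrt f)'(x)$ is square integrable;
\item[(b)] $f$ is positive and locally absolutely continuous, and $xf'(x)/f(x)$ has a monotone version.
\end{itemize}
The estimator uses neither the dividing points nor their number. The following is the main result.

\stmt{Theorem 1.} {\it Under Assumptions 1 and 2 there are constants $c,C>0$ and a neighbourhood $\mathcal V$ of $\beta_0$ such that, for any initial estimator,
\[
\sup_{\beta\in\mathcal V}P_\beta(|\hat\beta_n-\beta|>\delta)\le\exp\{-cnh^2(\delta)\}
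\]
for all $n$ and $\delta\in(0,1]$ with $nh^2(\delta)\ge C\log n$.}

\stmt{Remark 1.} The constants depend on $F$, $\beta_0$, $B$ and the law of $Z_0$. No fourth moment of $\varepsilon_t$ is needed, and $X_t$ may have infinite variance.

\stmt{Remark 2.} Assumption 2 allows jumps, zeros, cusps and power-type poles at the dividing points. It covers the Pearson family with finite variance, whose scores are rational functions. It also covers every log-concave density with mean zero. Indeed, such a density is bounded and has 0 inside its support. On $x>0$, the score $f'/f$ is bounded where it is positive, which gives (a). Where it is non-positive, $xf'/f$ is non-increasing, which gives (b). The same argument applies on $x<0$.

\stmt{Remark 3.} Building estimators from Hellinger-type tests goes back to Le Cam (1973) and Birg\'e (1983); see Baraud et al.\ (2017) for bounded test statistics and irregular regression. The Hellinger modulus as a benchmark is due to Donoho and Liu (1991). Our blocks play the role of the interval counts of Compton and Valiant (2025). The staircases collect information from all scales while keeping $\log|\Psi_k|=O(k)$. The intersection over confidence levels is borrowed from Devroye et al.\ (2016).

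\medskip
The next result shows that Theorem 1 is sharp. In it, $T_n$ is an arbitrary estimator, which may depend on $F$ and hence on $\omega_0$.

\stmt{Theorem 2.} {\it Let $\beta_0$ be interior to $B$.

{\rm(i)} For every $F$ with a density there is $C$ such that, for all small $\delta$ and all $n$,
\[
\inf_{T_n}\sup_{|\beta-\beta_0|\le3\delta}P_\beta(|T_n-\beta|>\delta)\ge\tfrac14\exp\{-Cnh^2(\delta)\}.
\]

{\rm(ii)} There are a symmetric law satisfying Assumption 2 and a constant $c>0$ such that, for infinitely many $n$, the value $\delta=n^{-3/4}$ satisfies $nh^2(\delta)\ge c\log n$ and yet
\[
\inf_{T_n}\sup_{|\beta-\beta_0|\le3n^{-2/3}}P_\beta(|T_n-\beta|>\delta)\ge\tfrac12 .
\]}

Part (ii) shows that $\log n$ in Theorem 1 cannot be replaced by a sequence of smaller order for the whole class. We do not claim that the logarithm is needed for each particular law.

\head{3. Influence function}
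In this section the process is stationary, Assumption 1 holds and $E\varepsilon_t^4<\infty$. The vector $W_t=Z_{t-1}/s_t^2(\beta_0)$ is bounded. Put
\[
\mu=EW_t,\qquad\Sigma=Var(W_t),\qquad M=\omega_0\begin{pmatrix}0\\ I_p\end{pmatrix}-\theta_0\mu^T.
\]
The law of $Z_t$ is not carried by a hyperplane, since otherwise some $\varepsilon_t^2$ would be a function of its past. Hence $\Gamma$ is positive definite. The matrix $N=(\theta_0,M)$ is invertible, and $N^TY_{t-1}/\sigma_t^2=(1,(W_t-\mu)^T)^T$. Thus $\Sigma$ is positive definite and
\begin{equation}\label{gam}
N^T\Gamma N={\rm diag}(1,\Sigma),\qquad\Gamma^{-1}=\theta_0\theta_0^T+M\Sigma^{-1}M^T.
\end{equation}
The influence function shared by the EF and QML estimators therefore splits as
\begin{equation}\label{if}
\Gamma^{-1}\frac{Y_{t-1}}{\sigma_t^2}(\varepsilon_t^2-1)=\theta_0(\varepsilon_t^2-1)+M\Sigma^{-1}(W_t-\mu)(\varepsilon_t^2-1).
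\end{equation}

Since $r_t^2(b)=\omega_0\varepsilon_t^2/\{1+W_t^T(b-\beta_0)\}$, a Taylor expansion and the ergodic theorem give, for any $b_n=\beta_0+O_p(n^{-1/2})$,
\begin{equation}\label{exp}
\theta_n(b_n)-\theta_0=\frac{\theta_0}n\sum_{t=1}^n(\varepsilon_t^2-1)+M(b_n-\beta_0)+o_p(n^{-1/2}).
\end{equation}
The derivative of $\theta\mapsto\alpha/\omega$ at $\theta_0$ sends $\theta_0$ to 0 and $M$ to $I_p$. So if $\tilde\beta_n$ comes from an estimator with influence function (\ref{if}), then $\tilde\theta_n=\theta_n(\tilde\beta_n)$ differs from that estimator by $o_p(n^{-1/2})$ and has the limit (\ref{old}). Write $|x|_\Gamma^2=x^T\Gamma x$.

\stmt{Theorem 3.} {\it Let $\tilde\beta_n=\beta_0+O_p(n^{-1/2})$ and $\tilde\theta_n=\theta_n(\tilde\beta_n)$.

{\rm(i)} Without any further condition on $F$,
\[
n|\hat\theta_n-\theta_0|_\Gamma^2\le n|\tilde\theta_n-\theta_0|_\Gamma^2+o_p(1).
\]

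{\rm(ii)} If $h^2(\delta)/\{\delta^2\log(1/\delta)\}\to0$ as $\delta\to0$, then $P(\hat\beta_n=\tilde\beta_n)\to1$.

{\rm(iii)} If this ratio tends to infinity and Assumption 2 holds, then $\hat\theta_n$ has influence function $\theta_0(\varepsilon_t^2-1)$, and
\[
\sqrt n(\hat\theta_n-\theta_0)\stackrel{d}{\to}\mathcal N(0,Var(\varepsilon_t^2)\,\theta_0\theta_0^T).
\]}

Finite Fisher information for scale gives $h(\delta)=O(\delta)$, so (ii) applies. The limit (\ref{old}) is then retained, and so is the efficiency of an adaptive $\tilde\beta_n$. In case (iii) the second term of (\ref{if}) disappears. By (\ref{gam}), the covariance matrix in (\ref{old}) is reduced by $Var(\varepsilon_t^2)M\Sigma^{-1}M^T$, which has rank $p$.

\head{4. Examples}
Suppose that, near an endpoint $x_0\ne0$ of its support, $f$ is a smooth positive multiple of $|x-x_0|^{\nu-1}$, with $0<\nu<2$. Points within $O(\delta)$ of $x_0$ contribute the exact order $\delta^\nu$ to $h^2(\delta)$. The rest of a neighbourhood of $x_0$ contributes $O(\delta^2\int_\delta^1x^{\nu-3}dx)=O(\delta^\nu)$. Theorems 1 and 3 then give the table below, in which all laws are centred and standardized and the initial estimator has influence function (\ref{if}).

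\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c|c}
\hline
Innovation & Order of $h^2(\delta)$ & Error of $\hat\beta_n$ & Loss\\ \hline
Normal, $t_5$, Laplace, logistic & $\delta^2$ & $(\log n/n)^{1/2}$ & $\chi^2_{p+1}$\\
Gamma with shape $\nu<2$ & $\delta^\nu$ & $(\log n/n)^{1/\nu}$ & $\chi_1^2$\\
Beta with smaller shape $\nu<2$ & $\delta^\nu$ & $(\log n/n)^{1/\nu}$ & $\chi_1^2$\\
Uniform, exponential & $\delta$ & $\log n/n$ & $\chi_1^2$\\
Arcsine, $\chi_1^2$ & $\delta^{1/2}$ & $(\log n/n)^2$ & $\chi_1^2$\\ \hline
\end{tabular}
\end{center}

The third column is the order of the error with probability at least $1-1/n$. By Theorem 2(i), each entry is optimal at that confidence level. The last column is the limit law of $n|\hat\theta_n-\theta_0|_\Gamma^2/Var(\varepsilon_t^2)$. Under (\ref{old}), the EF estimator of $\beta_0$ has exact order $n^{-1/2}$ in probability in every row, and its loss is always $\chi^2_{p+1}$.

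\head{5. Proofs}
The letters $c,C$ denote positive constants that may change from line to line. They do not depend on $n$, $k$ or $\delta$. We use the elementary inequalities
\begin{equation}\label{elem}
e^{x-2x^2}\le1+x-x^2/2,\qquad e^{-x+2x^2}\le1-x+4x^2,\qquad |x|\le1/16 .
\end{equation}

\pf{Proof of Lemma 1.} Fix $\tau$. Put $H=h(C_0|b-\beta|)$ and $\mu_i=\int\psi(\lambda_ix)dF(x)$. Whether time $t$ is selected is known at time $t-1$, and $\lambda_i,\mu_i$ are known before both $t_i$ and $t_i'$. By (\ref{lip}), the conditional law of $r_t(b)$ given the past is some $F_u$ with $|u|\le C_0|b-\beta|$. We have
\[
dF_u-dF=2\sqrt{dF_u}\,(\sqrt{dF_u}-\sqrt{dF})-(\sqrt{dF_u}-\sqrt{dF})^2.
\]
Writing $E'$ for expectation given the past, the Cauchy--Schwarz inequality yields
\[
|E'U_i-\mu_i|\le2H(E'U_i^2)^{1/2}+H^2\le\tfrac12E'U_i^2+3H^2.
\]
The same holds for $V_i$. By (\ref{elem}),
\[
E'e^{U_i-2U_i^2-\mu_i}\le e^{3H^2},\qquad E'e^{-V_i-2V_i^2+\mu_i}\le e^{3H^2}.
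\]
Multiply the exponentials in time order, using those of the second half only if the first half supplied $m$ times. The product has expectation at most $e^{3nH^2}$, and it equals $e^{S_\tau(b)}$ when all $2m$ times exist. Markov's inequality and a union bound over $\mathcal T_k$ finish the proof. \qed

\medskip
Theorem 1 needs three more lemmas. The first provides two sets of times on which a wrong parameter distorts the residuals differently. For $z\in[0,\infty)^p$ write
\[
\Delta(z)=\tfrac12\log\{(1+b'^Tz)/(1+b''^Tz)\}.
\]

\stmt{Lemma 2.} {\it Under Assumption 1 there are open cubes $O_0,\ldots,O_p$ with dyadic vertices, constants $c_1,c_2>0$ with $c_1{\rm diam}(B)\le1$, an integer $L$, and a neighbourhood $\mathcal V\subset B$ of $\beta_0$ with the following properties.

{\rm(i)} If $b',b''\in B$ and $d=c_1|b'-b''|>0$, there are $i,j$ such that $\Delta(z)-\Delta(z')\in[d,Ld]$ for all non-negative $z\in O_i$ and $z'\in O_j$.

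{\rm(ii)} For $\beta\in\mathcal V$, with $P_\beta$-probability at least $1-Ce^{-cn}$, the sequence $Z_{t-1}$ visits each $O_i$ at least $c_2n$ times in each half of the sample.}

\pf{Proof.} (i) Let $Z_t^*$ be the stationary solution at $\beta_0$. As noted in Section 3, Assumption 1(iii) implies that its law is not carried by a hyperplane. Its support therefore contains affinely independent points $z_0,\ldots,z_p$. Let $\eta=\max_i|\Delta(z_i)-\Delta(z_0)|$ and $\lambda=e^{2\Delta(z_0)}$. The affine function $1+b'^Tz-\lambda(1+b''^Tz)$ is $O(\eta)$ at each $z_i$. So its coefficients $1-\lambda$ and $b'-\lambda b''$ are $O(\eta)$, whence $\eta\ge c|b'-b''|$. Both $\Delta$ and its gradient are $O(|b'-b''|)$ on bounded sets. Thus (i) holds for sufficiently small fixed cubes $O_i\ni z_i$.

(ii) By Assumption 1(ii), $E\log\|A_{j}\cdots A_1\|<0$ for some $j$. Hence $E\|A_j\cdots A_1\|^\kappa<1$ for a small $\kappa\le1$, which we take to satisfy Assumption 1(iv) as well. It follows that $E\|A_\ell\cdots A_1\|^\kappa\to0$ geometrically and that $E|Z_0^*|^\kappa<\infty$. Put $Q(z)=1+|z|^\kappa$, $a=2+E|Z_0^*|^\kappa$ and $K=\{z\ge0:Q(z)\le4a\}$.

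The chain started at $z$ satisfies
\[
Z_\ell(z)=A_\ell\cdots A_1z+Z_\ell(0)=Z_\ell^*+A_\ell\cdots A_1(z-Z_0^*),\qquad 0\le Z_\ell(0)\le Z_\ell^*.
\]
So for a large fixed $\ell$ and some $\pi>0$,
\[
E_zQ(Z_\ell)\le Q(z)/4+a\quad\mbox{for all }z,\qquad P_z(Z_\ell\in O_i)\ge\pi\quad\mbox{for }z\in K\mbox{ and all }i.
\]
Both bounds can be taken to hold with slack, and they then persist for $\beta$ near $\beta_0$. Indeed, $E\|A_\ell\cdots A_1\|^\kappa$ and $E|Z_\ell(0)|^\kappa$ are continuous in $\beta$, the probability is lower semicontinuous in $(z,\beta)$, and $K$ is compact.

Let $\bar Q=Q+4a/\pi$. The expectation $E_z[\bar Q(Z_\ell)2^{-1\{Z_\ell\in O_i\}}]$ is at most $Q(z)/4+4a/\pi-a$ on $K$, and at most $Q(z)/2+4a/\pi$ off $K$. It is therefore at most $(1-c)\bar Q(z)$ everywhere. Also $\sup_jE\bar Q(Z_{j\ell})<\infty$. If $N_j$ counts the visits to $O_i$ at $j$ consecutive positive multiples of $\ell$, iteration gives $E2^{-N_j}\le C(1-c)^j$. Markov's inequality proves (ii). \qed

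\medskip
From here to the end of the proof of Theorem 1, Assumption 2 is in force. On either half-line put $g(y)=e^yf(\pm e^y)$, $q=\sqrt g$ and $g_v(y)=g(y-v)$. Passing from $F$ to $F_v$ replaces $g$ by $g_v$. After at most one further cut in each interval, the $y$-axis consists of finitely many \emph{pieces} of two types. On a piece of type (a), $q$ is locally absolutely continuous and $\int q'^2<\infty$. On a piece of type (b), $g$ is positive and monotone, and $\log g$ is concave or convex.

For some $\gamma\in(0,1]$ and all $\eta>0$,
\begin{equation}\label{small}
\sup_y\int_y^{y+\eta}g\le C\eta^\gamma,\qquad\int_{|y|>k}g\le Ce^{-\gamma k},\qquad h^2(\eta)\le C\eta^\gamma .
\end{equation}
It is enough to check this for small $\eta$. For the first bound, use the H\"older condition if $e^y\le\eta^{-1/2}$ and Chebyshev's inequality otherwise. The same two tools give the second bound. For the third, split $\int\{q(y+u)-q(y)\}^2dy$, where $0<u\le\eta$, according to the pieces containing $y$ and $y+u$. A piece of type (a) contributes $O(u^2)$. On a piece of type (b) the integrand is at most $|g(y+u)-g(y)|$, whose integral telescopes to at most $Cu^\gamma$. Pairs in different pieces contribute at most $Cu^\gamma$ by the first bound.

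\stmt{Lemma 3.} {\it Let $J$ be an interval, let $\phi:J\to[0,1]$ be monotone, and let $0<w\le g_v$ on $J$ for some $|v|\le1$. Suppose that $w$ is log-concave, or is monotone in the same direction as $\phi$. Then some staircase $\chi\le\phi1_J/16$ satisfies
\[
\int_J\chi^2w\ge c\int_J\phi^2w-Ce^{-ck}.
\]}

\pf{Proof.} By reflection, assume that $\phi$ is non-increasing. Intersect $J$ with $[-k,k]$ and, in the log-concave case, with the interval $\{w\ge2^{-k}\}$. Then move the left endpoint up to the next point $a\in G_k$. By (\ref{small}), this removes $w$-mass at most $Ce^{-ck}$. Call the remaining interval $J'$. If its length is below $2^{-k}$, take $\chi=0$. Otherwise put $D(x)=\int_a^{a+x}w1_{J'}$.

We claim that there is a knot set such that, for $2^{-k}\le x\le2k$, the largest knot $x'\le x$ satisfies $D(x')\ge D(x)/e$. If $w$ is non-increasing, then $D$ is concave and $m_j=1$ will do. If $w$ is log-concave, so is $D$, because marginals of log-concave functions are log-concave (Pr\'ekopa (1973)). Put $d_j=\log D(2^j)-\log D(2^{j-1})$. Since $D\le1$ and $D(2^{-k-1})\ge2^{-2k-1}$,
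\[
\sum_{|j|\le k}d_j\le(2k+1)\log2 .
\]
The integers $m_j=\lfloor2d_j\rfloor+1$ thus have sum at most $8k$. On $[2^j,2^{j+1}]$ the slope of $\log D$ is at most $d_j/2^{j-1}$. So $\log D$ increases by at most $2d_j/m_j\le1$ between consecutive positive knots, which proves the claim.

For $4\le l\le k$, let $\bar x_l$ be the length of $\{y\in J':\phi(y)/16\ge2^{-l}\}$, and let $x_l$ be the largest knot not exceeding $\bar x_l$. The staircase with anchor $a$, $\varsigma=1$ and these $x_l$ is at most $\phi1_J/16$. Moreover,
\[
\int_J\chi^2w\ge\frac34\sum_l4^{-l}D(x_l),\qquad\int_{J'}(\phi/16)^2w\le4\sum_l4^{-l}D(\bar x_l)+4^{-k}.
\]
Since $D(x_l)\ge D(\bar x_l)/e-D(2^{-k})$, the result follows from (\ref{small}). \qed

\medskip
The central step is that one member of $\Psi_k$ captures a fixed fraction of $h^2(\delta)$ against a whole range of scale changes. Define
\[
\Pi(\psi,v)=\int(\psi-4\psi^2)\,dF-\int(\psi+4\psi^2)\,dF_v .
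\]

\stmt{Lemma 4.} {\it Fix an integer $L\ge1$. For all $k\ge4$ and $\delta\in(0,1]$ there are $\psi\in\Psi_k$ and a range $\Lambda\in\{[\delta,L\delta],[-L\delta,-\delta]\}$ such that
\[
\inf_{v\in\Lambda}\Pi(\psi,v)\ge ch^2(\delta)-Ce^{-ck}.
\]}

\pf{Proof.} Put $R=\max_{\psi,\Lambda}\inf_{v\in\Lambda}\Pi(\psi,v)+e^{-c'k}$, where $c'>0$ is no larger than the exponents in the error terms below. The maximum is non-negative because $0\in\Psi_k$. We must show that $h^2(\delta)\le CR$.

\emph{Step 1: pointwise comparison.} Let $J$ be an interval, $\Lambda$ one of the two ranges, and $G$ a function on $J$. Suppose that $g_v\le G\le g$ on $J$ for all $v\in\Lambda$, or that $g\le G\le g_v$ on $J$ for all $v\in\Lambda$. Suppose also that $w=\max(g,G)$ and $\phi=|g-G|/w$ satisfy the shape conditions of Lemma 3. Then
\begin{equation}\label{comp}
\int_J(\sqrt g-\sqrt G)^2\le CR .
\end{equation}
To see this, note that $w\le g$ or $w\le g_{\pm\delta}$, so Lemma 3 provides a staircase $\chi$. Form $\psi$ from $\chi$ in the first case and from $-\chi$ in the second. With $w_v=\max(g,g_v)\ge w$ we have $|g-g_v|\ge\phi w_v\ge16\chi w_v$ on $J$. Hence
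\[
\Pi(\psi,v)\ge\int_J(16\chi^2-8\chi^2)w_v\ge c\int_J\phi^2w-Ce^{-ck}.
\]
Since $\phi^2w\ge(\sqrt g-\sqrt G)^2$, this proves (\ref{comp}).

\emph{Step 2: comparison of masses.} Let $I$ be an interval and $p_v=\int_Ig_v$. Suppose that $\sqrt{p_v}-\sqrt{p_0}$ has constant sign and absolute value at least $\eta>0$ for $v\in\Lambda$. Then $\eta^2\le CR$.

Indeed, the number $\bar p=(\sqrt{p_0}\pm\eta)^2$, with that sign, lies between $p_0$ and every $p_v$. Put $w=\max(p_0,\bar p)$ and $\phi=|p_0-\bar p|/w$, so that $\eta^2\le\phi^2w$. If $\phi<2^{4-k}$ we are done. Otherwise choose $4\le l\le k$ with $\phi/32<2^{-l}\le\phi/16$. The calculation of Step 1 gives $\Pi\ge8\cdot4^{-l}w\ge c\eta^2$ for $2^{-l}1_I$ or its negative. By (\ref{small}), cutting $I$ to $[-k,k]$ and rounding its endpoints to $G_k$ changes $\Pi$ by at most $Ce^{-ck}$.

As a first application, for one of the two half-lines some interval $(y-\delta,y)$ has $g$-mass at least $c\delta$, by the pigeonhole principle. Taking $I=(y,\infty)$ and $\Lambda=[\delta,L\delta]$ gives
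\begin{equation}\label{quad}
\delta^2\le CR .
\end{equation}
This proves the lemma for $\delta$ bounded away from zero. We may thus assume that every piece is longer than $2L\delta$.

\emph{Step 3: inside a piece.} For a piece $(y_0,y_1)$ and $0<u\le\delta$, we show that
\begin{equation}\label{in}
\int_{y_0}^{y_1-u}\{q(y+u)-q(y)\}^2dy\le CR
\end{equation}
and, if $y_0$ is finite,
\begin{equation}\label{end}
\int_{y_0}^{y_0+\delta}\{q(y)-q(y_0+\delta)\}^2dy\le CR .
\end{equation}
The mirror image of (\ref{end}) holds at a finite $y_1$ by the same proof.

For type (a), both integrals are $O(\delta^2)$ by the Cauchy--Schwarz inequality, and (\ref{quad}) applies. For type (b), apply Step 1 with $G(y)=g(y+u)$ on $(y_0,y_1-L\delta)$, and with $G(y)=g(y-u)$ on $(y_0+L\delta,y_1)$. The required ordering holds because $g$ is monotone. The function $w$ is a translate of $g$, and
\[
\phi(y)=1-\exp\{-|\log g(y\pm u)-\log g(y)|\}
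\]
is monotone. If $\log g$ is concave, then $w$ is log-concave. If $\log g$ is convex, then $\phi$ and $w$ move in the same direction. The two applications together cover the integral in (\ref{in}). For (\ref{end}), apply Step 1 on $(y_0,y_0+\delta)$ with the constant $G=g(y_0+\delta)$ and $\Lambda=[-L\delta,-\delta]$. If $g$ increases, $\phi$ is monotone and $w$ is constant. If $g$ decreases, both $w=g$ and $\phi=1-G/g$ decrease.

\emph{Step 4: across a dividing point.} Let $y_0$ separate two pieces, and put $q_\pm=q(y_0\pm\delta)$. By (\ref{end}), at most $L$ applications of (\ref{in}) with $u=\delta$, and Minkowski's inequality,
\[
\int_{y_0}^{y_0+L\delta}(q-q_+)^2\le CR,\qquad\int_{y_0-\delta}^{y_0}(q-q_-)^2\le CR .
\]
For $I=(y_0-\delta,y_0)$ and $v\in[-L\delta,-\delta]$, it follows that
\[
|\sqrt{p_v}-\sqrt\delta\,q_+|\le\sqrt{CR},\qquad|\sqrt{p_0}-\sqrt\delta\,q_-|\le\sqrt{CR}.
\]
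If $\eta=\sqrt\delta\,|q_+-q_-|-2\sqrt{CR}$ is positive, Step 2 applies to it. Whatever the sign of $\eta$, we obtain $\delta(q_+-q_-)^2\le CR$ with a larger $C$. Consequently,
\[
\int_{y_0-u}^{y_0}\{q(y+u)-q(y)\}^2dy\le CR,\qquad0<u\le\delta .
\]
Add these bounds and (\ref{in}) over the finitely many pieces of both half-lines. The Hellinger distance between $F$ and $F_u$ is even in $u$, so $h^2(\delta)\le CR$. \qed

\pf{Proof of Theorem 1.} Fix $\beta\in\mathcal V$ and put $k=\lfloor c_3nh^2(\delta)\rfloor$, where $c_3\le1/2$ is a small constant chosen below. Once $c_3$ is fixed, we take the constant in the condition $nh^2(\delta)\ge C\log n$ large. This makes $n$ and $k/\log n$ as large as we need. In particular, $k$ is one of our levels, and the cubes of Lemma 2 have vertices in $G_k^p$. By (\ref{small}), $\delta\ge cn^{-1/\gamma}$. So we may also assume that $2^{-k}/\delta$ and $e^{-ck}/h^2(\delta)$ are as small as we need.

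Choose $b''\in B\cap G_k^p$ within $\sqrt p\,2^{-k}$ of $\beta$. The set $\{b\in B:|b-\beta|>\delta\}$ is covered by at most $e^{Ck}$ cells
\[
\{b\in B:|b-b'|\le\sqrt p\,2^{-k}\},\qquad b'\in B\cap G_k^p,\quad|b'-b''|\ge\delta/2 .
\]
Fix one cell and put $d=c_1|b'-b''|\le1$. Lemma 4 at $d$, together with (\ref{sub}), gives $\psi\in\Psi_k$ and $\Lambda=\pm[d,Ld]$ with
\[
\inf_{v\in\Lambda}\Pi(\psi,v)\ge ch^2(\delta).
\]
By Lemma 2(i), interchanging the two cubes if necessary, there are $O,O'$ among the $O_i$ such that $\Delta(z)-\Delta(z')\in\Lambda$ for non-negative $z\in O$ and $z'\in O'$. Put $m=\lfloor c_2n\rfloor$. This defines a non-random $\tau\in\mathcal T_k$.

Let $v_i=\Delta(Z_{t_i-1})-\Delta(Z_{t_i'-1})\in\Lambda$, which is known before time $t_i'$. By (\ref{lip}), every $b$ in the cell satisfies
\[
\lambda_ir_{t_i}(b)=e^{\eta_i}\xi_{t_i},\qquad\lambda_ir_{t_i'}(b)=e^{v_i+\eta_i'}\xi_{t_i'},\qquad|\eta_i|,|\eta_i'|\le C2^{-k}.
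\]
On the event $\mathcal E$ of Lemma 2(ii), we therefore have $S_\tau(b)\ge\sum_{i=1}^m(\zeta_i+\zeta_i')$ throughout the cell, where
\[
\zeta_i=\inf_{|\eta|\le C2^{-k}}(\psi-2\psi^2)(e^\eta\xi_{t_i}),\qquad
\zeta_i'=\inf_{|\eta|\le C2^{-k}}(-\psi-2\psi^2)(e^{v_i+\eta}\xi_{t_i'}).
\]
The step function $\psi$ has at most $k$ jumps. By (\ref{small}), each infimum differs from the value at $\eta=0$ with conditional probability at most $Ck2^{-\gamma k}\le Ce^{-ck}$. Hence (\ref{elem}) gives
\begin{align*}
E'e^{-\zeta_i}&\le\exp\Bigl\{-\int(\psi-4\psi^2)dF+Ce^{-ck}\Bigr\},\\
E'e^{-\zeta_i'}&\le\exp\Bigl\{\sup_{v\in\Lambda}\int(\psi+4\psi^2)dF_v+Ce^{-ck}\Bigr\}.
\end{align*}
The right sides are non-random, and their product is at most $e^{-ch^2(\delta)}$. Dividing each exponential by its bound and multiplying in time order gives a supermartingale. Thus
\[
E\Bigl[1_{\mathcal E}\exp\Bigl\{-\sum_{i=1}^m(\zeta_i+\zeta_i')\Bigr\}\Bigr]\le e^{-cnh^2(\delta)}.
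\]

The acceptance threshold is $O(k)$. By Markov's inequality and a union bound over the cells,
\[
P_\beta(\mathcal E,\mbox{ and some }b\mbox{ with }|b-\beta|>\delta\mbox{ is accepted at level }k)\le e^{Ck-cnh^2(\delta)}.
\]
These constants do not depend on $c_3$, so the bound is at most $e^{-k}$ for small $c_3$. If no such $b$ is accepted, then $\mathcal C_k$ lies in the closed ball of radius $\delta$ about $\beta$. By Lemma 1, $\beta\in\mathcal C_k\cap\cdots\cap\mathcal C_n$ except with probability $2e^{-k}$, and in that case $\hat\beta_n\in\mathcal C_k$. Therefore
\[
P_\beta(|\hat\beta_n-\beta|>\delta)\le3e^{-k}+Ce^{-cn}.
\]
Since $h^2\le2$ and $nh^2(\delta)$ is large, this is at most $e^{-cnh^2(\delta)}$ for a smaller $c$. \qed

\pf{Proof of Theorem 2.} (i) Let $\beta_1=\beta_0+3\delta e_1$, where $e_1$ is the first coordinate vector. Since $F$ has a density, $H^2=h^2(3C_0\delta)\le1$ for small $\delta$. By (\ref{lip}), the two conditional laws of $X_t$ have Hellinger affinity at least $1-H^2/2$ for every past. Integrating out $X_n,\ldots,X_1$ in turn, we find that $P_{\beta_0}$ and $P_{\beta_1}$ have affinity at least $(1-H^2/2)^n\ge e^{-nH^2}$. The two error probabilities of any test add up to at least half the squared affinity (Tsybakov (2009, Chapter 2)). No value of $T_n$ is within $\delta$ of both parameters, so (\ref{sub}) gives the claim.

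(ii) Give $\xi_t$ an independent symmetric sign, and let $\log|\xi_t|$ have density
\[
g(y)\propto\exp\Bigl\{-5|y|+\sum_{j\ge1}2^{-j}\min(|y|/w_j,1)\Bigr\},\qquad w_j=\eta\,4^j\frac{\log n_j}{n_j},
\]
where $\eta>0$ is a small constant. Put $a_j=5+\sum_{i<j}2^{-i}/w_i$. Choose $n_j$ recursively, so large that $w_j$ decreases, $w_j\le2^{-j}/40$, $2w_j\le n_j^{-3/4}$ and $a_j^2\le n_j^{1/3}$. The density $f$ is bounded and has a finite fourth moment, and $\log g$ is concave on each side of 0. Thus Assumption 2 holds. Rescaling to variance $\omega_0$ affects nothing below.

For $|u|\le1$, the function $\ell_u(y)=\log g(y+u)-\log g(y)$ is bounded by 6. So the Kullback--Leibler divergence and the squared Hellinger distance between $g$ and $g(\cdot+u)$ are both comparable to $\int\ell_u^2g$, with absolute constants. The term $-5|y|$ and the terms with $i<j$ together have Lipschitz constant at most $a_j$. The term with index $i\ge j$ is constant outside $[-w_i,w_i]$. Hence
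\[
\int\ell_u^2g\le C(a_j^2u^2+4^{-j}w_j)
\]
with an absolute $C$. For $u=2w_j$ and $0<y<w_j/2$, we have $\ell_u(y)\ge2^{-j-1}-10w_j\ge2^{-j-2}$. With $n=n_j$ and $\delta=n^{-3/4}$, this gives $nh^2(\delta)\ge cn4^{-j}w_j=c\eta\log n$.

Consider the $K=\lfloor n^{1/12}\rfloor$ parameters $\beta_0+3i\delta e_1$, $1\le i\le K$. By (\ref{lip}) and the chain rule, their pairwise divergences are at most $D=C'+C\eta\log n$, where $C$ is absolute. By Fano's inequality, any rule for identifying $i$ has maximal error probability at least $1-(D+\log2)/\log K$. This exceeds $1/2$ if $\eta$ is small and $j$ is large. \qed

\pf{Proof of Theorem 3.} (i) By Lemma 1, $\beta_0$ belongs to every $\mathcal C_k$ with probability at least $1-2/n$. Projection on a closed convex set containing $\beta_0$ does not increase the distance to $\beta_0$. So on this event
\[
(\hat\beta_n-\beta_0)^T\hat\Sigma(\hat\beta_n-\beta_0)\le(\tilde\beta_n-\beta_0)^T\hat\Sigma(\tilde\beta_n-\beta_0).
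\]
The vector $Z_{t-1}/s_t^2(b)$ is bounded and uniformly Lipschitz in $b\in B$, so $\hat\Sigma\to\Sigma$ in probability. Thus $\hat\beta_n-\beta_0=O_p(n^{-1/2})$. By (\ref{gam}) and (\ref{exp}), for $b_n=\hat\beta_n$ or $\tilde\beta_n$,
\[
n|\theta_n(b_n)-\theta_0|_\Gamma^2=\Bigl\{n^{-1/2}\sum_{t=1}^n(\varepsilon_t^2-1)\Bigr\}^2+n(b_n-\beta_0)^T\Sigma(b_n-\beta_0)+o_p(1).
\]
This proves (i).

(ii) Fix $K>0$, and apply Lemma 1 to the $2^p$ corners of the cube $\beta_0+n^{-1/2}[-K,K]^p$. Since $nh^2(CKn^{-1/2})=o(\log n)$, all corners are accepted at all levels, except with probability at most $n^{-1+o(1)}$. By convexity, the cube then lies in every $\mathcal C_k$, and $\hat\beta_n=\tilde\beta_n$ whenever $\tilde\beta_n$ is in the cube. Let $n\to\infty$ and then $K\to\infty$.

(iii) For each $\eta>0$ we have $nh^2(\eta n^{-1/2})/\log n\to\infty$. Theorem 1 gives $\hat\beta_n-\beta_0=o_p(n^{-1/2})$. The assertion follows from (\ref{exp}) and the central limit theorem. \qed

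\head{6. References}
\begin{itemize}
\item[] Baraud, Y., Birg\'e, L. and Sart, M. (2017). A new method for estimation and model selection: $\rho$-estimation. {\it Invent. Math.} 207, 425--517.
\item[] Berkes, I., Horv\'ath, L. and Kokoszka, P. (2003). GARCH processes: structure and estimation. {\it Bernoulli} 9, 201--227.
\item[] Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. {\it Z. Wahrsch. Verw. Gebiete} 65, 181--237.
\item[] Bose, A. and Mukherjee, K. (2003). Estimating the ARCH parameters by solving linear equations. {\it J. Time Ser. Anal.} 24, 127--136.
\item[] Bougerol, P. and Picard, N. (1992). Stationarity of GARCH processes and of some nonnegative time series. {\it J. Econometrics} 52, 115--127.
\item[] Chandra, S. A. (2008). Efficiency and influence function of estimators for ARCH models. arXiv:0812.0837.
\item[] Chernozhukov, V. and Hong, H. (2004). Likelihood estimation and inference in a class of nonregular econometric models. {\it Econometrica} 72, 1445--1480.
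\item[] Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv preprint.
\item[] Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. {\it Ann. Statist.} 44, 2695--2725.
\item[] Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. {\it Ann. Statist.} 19, 633--667.
\item[] Drost, F. C. and Klaassen, C. A. J. (1997). Efficient estimation in semiparametric GARCH models. {\it J. Econometrics} 81, 193--221.
\item[] Engle, R. F. (1982). Autoregressive conditional heteroscedasticity with estimates of the variance of United Kingdom inflation. {\it Econometrica} 50, 987--1007.
\item[] Francq, C. and Zako\"{\i}an, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. {\it Bernoulli} 10, 605--637.
\item[] Godambe, V. P. (1985). The foundations of finite sample estimation in stochastic processes. {\it Biometrika} 72, 419--428.
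\item[] Gonz\'alez-Rivera, G. and Drost, F. C. (1999). Efficiency comparisons of maximum-likelihood-based estimators in GARCH models. {\it J. Econometrics} 93, 93--111.
\item[] Ibragimov, I. A. and Has'minskii, R. Z. (1981). {\it Statistical Estimation: Asymptotic Theory}. New York: Springer.
\item[] Kao, Y.-C., Xu, M. and Zhang, C.-H. (2024). Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. {\it Proc. 37th Conference on Learning Theory}.
\item[] Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. {\it Ann. Statist.} 1, 38--53.
\item[] Li, D. X. and Turtle, H. J. (2000). Semiparametric ARCH models: an estimating function approach. {\it J. Bus. Econ. Statist.} 18, 174--186.
\item[] Linton, O. (1993). Adaptive estimation in ARCH models. {\it Econometric Theory} 9, 539--569.
\item[] Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. {\it Acta Sci. Math. (Szeged)} 34, 335--343.
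\item[] Smith, R. L. (1994). Nonregular regression. {\it Biometrika} 81, 173--183.
\item[] Tsybakov, A. B. (2009). {\it Introduction to Nonparametric Estimation}. New York: Springer.
\end{itemize}

\end{document}
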